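# Counting Feasible Ordinal Constraints for Euclidean Distance Matrices: A Crowding Transition at Dimension 2n/9

Claude

*Autonomous unpublished manuscript*

**Abstract.** Euclidean distance matrix optimization with ordinal constraints (EDMOC) seeks $n$ points in $\mathbb R^r$ whose distances follow a prescribed order, with ties allowed. Lu, Zhang and Li showed that every order has a nontrivial solution when $r\ge n-2$, and left lower dimensions largely open. We determine, to leading exponential order, the proportion of orders with a nontrivial solution when $r/n\to\alpha<1$. It decays at speed $n$ for $r\ge n/2$ and at speed $n\log n$ for $\alpha<1/2$, and both rates are explicit. For $\alpha<2/9$, which includes every fixed dimension, the number of such orders is $(1+o(1))\,n!\,\binom{n-1}{2}!$. Almost all of them force $n-1$ of the points to coincide. The constant $2/9$ is sharp.

## 1 Introduction

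A Euclidean distance matrix (EDM) is a matrix $D$ with $D_{ij}=\|x_i-x_j\|^2$ for some points $x_1,\dots,x_n$. In nonmetric multidimensional scaling the ranking of these distances is prescribed [3]. Let $m=\binom n2$, and let $\pi=(\pi_1,\dots,\pi_m)$ be an order of the pairs of $\{1,\dots,n\}$. EDMOC with full ordinal constraints is the problem

$$
\begin{array}{ll}
\min & f(D)\\
\text{s.t.} & D \text{ is the EDM of } n \text{ points in } \mathbb R^r,\\
& D_{\pi_1}\ge D_{\pi_2}\ge\cdots\ge D_{\pi_m}.
\end{array}
$$

Its feasible set $F(\pi,r)$ always contains $D=0$. We ask how many orders allow anything else. We first review what is known and then describe our results.

Lu, Zhang and Li [9] call a feasible $D$ *nontrivial* if its off-diagonal entries are not all equal. Their main theorem gives a nontrivial solution for every $\pi$ when $r\ge n-2$. For arbitrary $r$, they show that at least one order, together with its relabelings, has a nontrivial solution. They also give an order with $F(\pi,1)=\{0\}$ for $n=4$, relate this to the crowding of points seen in computations, and single out $r\ll n$ as the case of most interest.

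More is known when the inequalities are strict. Dimension $n-2$ still suffices, by a theorem of Guttman and Lingoes [8]; see also Almendra-Hernández and Martínez-Sandoval [2]. By counting sign patterns, Bilu and Linial [4] proved that for fixed $\delta>0$ almost no order has a strict realization in dimension below $n/(2+\delta)$. Maldonado et al. [10] extend that count to other graphs and survey the worst-case problem.

Those counts do not apply to EDMOC, because a configuration with ties satisfies many orders. For example, put $n-1$ points in one place and the last point elsewhere. This configuration satisfies every order whose first $n-1$ pairs contain the last point. As the lone point varies, it accounts for $n!\,\binom{n-1}{2}!$ orders, already in dimension one. We show that raising the dimension adds almost nothing to this number until $r$ reaches about $2n/9$.

**Our Contributions.** Let $p(n,r)$ be the proportion of the $m!$ orders that have a nontrivial solution, and suppose $r/n\to\alpha$.

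- If $\alpha<2/9$, then $p(n,r)=(1+o(1))\,n/\binom m{n-1}$. For almost every order counted, each nonzero solution has $n-1$ coincident points.
- If $2/9\le\alpha<1/2$, then
$$\log p(n,r)=-\big(\max\{3-9\alpha,\ 2-5\alpha,\ 1-2\alpha\}+o(1)\big)\,n\log n.$$
- If $r\ge n/2$ and $\alpha<1$, then
$$\log p(n,r)=-\big(2-2\alpha+(2\alpha-1)\log(2\alpha-1)+o(1)\big)\,n.$$

The lower bounds come from clusters placed at the vertices of a simplex, which are familiar degenerate solutions in scaling [3]. The main work is to prove that all other configurations together do no better.

Section 2 states the results and proves the lower bounds. Section 3 reduces feasibility to a question about a sparse random graph. Section 4 concludes, and the appendices prove the upper bounds.

**Notations.** We write $e$ for the all-ones vector, $x_+=\max(x,0)$, and $B_X$ for the principal submatrix of $B$ on $X$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. Logarithms are natural, and $0\log 0=0$. Probabilities refer to a uniformly random order unless stated otherwise. Throughout, $n$ is sufficiently large.

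## 2 Counting Feasible Ordinal Constraints

In this section we formulate the counting problem, examine clustered solutions, and state the main results.

### 2.1 Statement of the Problem

We assume $1\le r\le n-2$. Every nonzero solution is then nontrivial, because $n$ distinct equidistant points need dimension $n-1$.

**Definition 2.1.** An EDM is *$s$-spread* if no location is shared by more than $n-s$ of its points. Let $p_s(n,r)$ be the proportion of orders $\pi$ for which $F(\pi,r)$ contains an $s$-spread matrix.

Thus $p_1=p$, and larger values of $s$ exclude more kinds of crowding. We study two questions.

- **Q1:** How large is $p_s(n,r)$?
- **Q2:** In low dimension, what do the solutions of a typical order counted by $p(n,r)$ look like?

The answers involve the functions

$$
\Phi(\alpha)=\sum_{j\ge2}(1-j\alpha)_+\qquad(0\le\alpha\le\tfrac12),
$$

with $\Phi(0)=\infty$, and

$$
\Psi(\alpha)=-2\int_0^{1-\alpha}\log(1-2x)\,dx=2-2\alpha+(2\alpha-1)\log(2\alpha-1)\qquad(\tfrac12\le\alpha<1).
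$$

### 2.2 Preliminary Properties

Let $D$ be the EDM of $x_1,\dots,x_n\in\mathbb R^r$, and let $\lambda\in\mathbb R$. Expanding the squared distances gives

$$
\operatorname{rank}(\lambda ee^T-D)\le r+2,\qquad
v^T(\lambda ee^T-D)v=2\Big\|\sum_i v_ix_i\Big\|^2\quad\text{if } e^Tv=0. \tag{1}
$$

In particular, $\lambda ee^T-D$ has at most one negative eigenvalue.

For $D\in F(\pi,r)$, write $d_a=D_{\pi_a}$, and call $a$ the *position* of the pair $\pi_a$.

**Proposition 2.2.** Let $s\ge1$ be fixed and let $r/n\to\alpha$.

1. The proportion of orders having a solution with exactly $n-1$ coincident points is
$$\beta_n:=n\Big/\binom m{n-1}=n^{-n+o(n)}.$$
Moreover, $p_s(n,r)\ge n^{-sn+o(n)}$.
2. If $r\le n/2$ and $\alpha>0$, then $p_s(n,r)\ge n^{-\Phi(\alpha)n+o(n)}$.
3. If $r\ge n/2$ and $\alpha<1$, then $p(n,r)\ge\exp(-\Psi(\alpha)n+o(n))$.

*Proof.* Partition the indices into at least two and at most $r+1$ classes, and place the classes at the vertices of a regular simplex. Suppose $b$ pairs lie inside classes. The configuration satisfies $\pi$ exactly when these pairs come last, which has probability $1/\binom mb$. Distinct partitions with the same $b$ give disjoint events. We also use $\binom mb=n^{b+o(n)}$ for $b=\Theta(n)$.

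For part 1, take two classes of sizes $s$ and $n-s$, so that $m-b=s(n-s)$. When $s=1$ there are $n$ such partitions.

For part 2, take $r$ classes whose sizes $n_i$ differ by at most one. The sizes are bounded, so there are $n^{n-r+o(n)}$ such partitions. The claim follows from
$$
b-n+r=\sum_i\binom{n_i-1}2=\sum_{j\ge2}\sum_i(n_i-j)_+=\sum_{j\ge2}(n-jr)_+.
$$

For part 3, take $k=n-r$ classes of size two and let the others be singletons. The total probability is
$$
\frac{n!}{(n-2k)!\,2^kk!}\Big/\binom mk\ \ge\ \frac{n!}{(n-2k)!\,n^{2k}}=\exp(-\Psi(\alpha)n+o(n)).\qquad\square
$$

The next lemma handles solutions in which nearly all distances vanish.

**Lemma 2.3.** Let $s\ge1$ be fixed and let $n\le t\le n\log^2n$. The probability that $F(\pi,r)$ contains an $s$-spread matrix with $d_t=0$ is at most $n^{-sn+o(n)}$.

*Proof.* Let the largest class of coincident points have size $n-j$, so $j\ge s$. Every point differs from at least $j$ others. Hence $nj/2<t$ and $j<2\log^2n$. All $j(n-j)$ pairs leaving the largest class have position less than $t$. The probability is therefore at most
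$$
\sum_{s\le j<2\log^2 n}n^j(t/m)^{j(n-j)}\le n^{-sn+o(n)}.\qquad\square
$$

### 2.3 Main Results

The first two theorems answer Q1 on either side of $r=n/2$.

**Theorem 2.4 (Low Dimensions).** Let $s\ge1$ be fixed. If $1\le r\le n/2$ and $r/n\to\alpha$, then
$$
\log p_s(n,r)=-\big(\min\{s,\Phi(\alpha)\}+o(1)\big)\,n\log n.
$$

*Proof.* See Appendix A. $\square$

**Theorem 2.5 (High Dimensions).** If $r\ge n/2$ and $r/n\to\alpha<1$, then
$$
\log p(n,r)=-\big(\Psi(\alpha)+o(1)\big)\,n.
$$

*Proof.* See Appendix B. $\square$

Comparing $s=1$ with $s=2$ answers Q2.

**Theorem 2.6 (Crowding Transition).** For every $\alpha\in(0,2/9)$ there is $c>0$ such that the following hold uniformly for $1\le r\le\alpha n$.

1. The number of orders with a nontrivial solution is
$$\big(1+O(n^{-cn})\big)\,n!\,\binom{n-1}2!.$$
2. For all but a fraction $O(n^{-cn})$ of these orders, $F(\pi,r)$ is a single ray, generated by a configuration with $n-1$ coincident points.

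Both statements fail if $r/n$ tends to a limit greater than $2/9$.

*Proof.* The function $\Phi$ is strictly decreasing on $(0,1/2]$, and $\Phi(2/9)=\frac59+\frac39+\frac19=1$. For $\alpha<2/9$, Theorem 2.4 therefore gives some $c>0$ with
$$
p_2(n,r)\le p_2(n,\lfloor\alpha n\rfloor)\le n^{-cn}\beta_n.
$$
A nonzero solution that is not 2-spread has exactly $n-1$ coincident points. Hence
$$\beta_n\le p(n,r)\le\beta_n+p_2(n,r).$$
Since $m!\,\beta_n=n!\,\binom{n-1}2!$, this proves part 1.

For an order counted by $p$ but not by $p_2$, the lone point of any nonzero solution is the common index of the first $n-1$ pairs. This determines the solution up to scale and proves part 2.

If the limit of $r/n$ exceeds $2/9$, then Proposition 2.2 and monotonicity in $r$ give $p(n,r)/\beta_n\to\infty$. $\square$

**Remark.** Relabeling the points divides the orders into classes of size $n!$. In [9] it is shown that at least one class has a nontrivial solution in every dimension. By Theorem 2.6, the number of such classes is asymptotic to $\binom{n-1}2!$ for $r=1,2,3$, and indeed for all $r\le(2/9-\epsilon)n$ with $\epsilon>0$ fixed.

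## 3 A Sparse Reduction

In this section we show that, outside a very small set of orders, only the two ends of the order affect a solution appreciably. Put
$$
h=\lceil m/2\rceil,\qquad \ell(a)=\min\{a,\ m+1-a\}.
$$
Let $G_t$ be the graph formed by the first $t$ and the last $t$ pairs of $\pi$. It is a uniformly random graph with $2t$ edges.

### 3.1 Tackling the Middle of the Order

We test fresh rows of a matrix against an approximate kernel of the other rows. This is a standard device in the study of random matrices; see [6, 11]. Here the entries may be any monotone function of the positions, chosen after seeing $\pi$, so the estimate must be uniform over these functions.

We use the following case of an inequality of Rudelson and Vershynin [14, Corollary 2.4]. There is an absolute constant $c_0>0$ such that, for a vector $\zeta$ of independent uniform signs, an orthogonal projection $Q$ of rank $q$, and any fixed $y$,
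$$
\Pr\big(\|Q\zeta-y\|<\tfrac12\sqrt q\big)\le2\exp(-c_0q). \tag{2}
$$

**Proposition 3.1.** For every $\kappa\in(0,1)$ there are $c>0$ and $C\ge1$ with the following property. Let $r\le(1-\kappa)n$ and $Cn\le t\le n\log^2n$. With probability at least $1-\exp(-ct)$, every $D\in F(\pi,r)$ with $d_t=1$ satisfies
$$
|d_a-d_h|\le n^{-1/10}\sqrt{n/\ell(a)}\qquad\text{whenever }\ell(a)\ge t. \tag{3}
$$

*Proof.* Suppose $D$ violates (3). Put $g(a)=d_h-d_a$ and
$$
\sigma=\max_{\ell(a)\ge t}|g(a)|\sqrt{\ell(a)/n}>n^{-1/10}.
$$
Let $a_0$ attain the maximum, and put $\ell_0=\ell(a_0)$. Then $t\le\ell_0\le m/2$ and $n^{-1}\le|g(a_0)|\le1$.

*Step 1: rounding.* Let $W$ be the set of vertices of degree at most $n/3$ in $G_t$. It omits at most $12t/n=o(n)$ vertices. Any two vertices of $W$ have a common non-neighbor, whose point is within distance 1 of both. Hence $D_{ij}\le4$ on $W$. The matrix $M=(d_hee^T-D)_W$ therefore satisfies
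$$
\|M\|^2\le n+64t+4\sigma^2n(1+\log m)\le\sigma^2n^{5/4}.
$$

Put $\eta=n^{-9/10}$. Clip $g$ to $[-4,4]$, replace values of modulus less than $n^{-2}$ by zero, and round the other values away from zero to signed integer powers of $1+\eta$. This gives a nondecreasing function $\tilde g$ with
$$\tilde g(h)=0,\qquad w:=|\tilde g(a_0)|\ge|g(a_0)|.$$
Round the diagonal value $d_h$ in the same way to $\tilde\lambda$. The resulting matrix $\tilde M$ satisfies
$$
\|\tilde M-M\|\le\eta\|M\|+n^{-1}\le2\sigma n^{-11/40}.
$$
The rounded values lie in a fixed set of size $q_0=O(n^{9/10}\log n)$. By monotonicity, there are only $\exp(o(n))$ possible triples $(\tilde g,\tilde\lambda,a_0)$.

*Step 2: many rows nearly agree on a subspace.* Put $k=\lfloor\kappa n/3\rfloor$. Let $S$ consist of the $k$ largest indices in $W$, and put $T=W\setminus S$. Consider the orthogonal projections of rank $k$ whose range consists of zero-sum vectors supported on $T$. Choose one, $P$, that minimizes $\operatorname{tr}(P\tilde M)$, using a fixed rule that depends only on $\tilde M_T$.

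The affine dependencies among the points indexed by $T$ form a space of dimension at least $|T|-r-1\ge k$. By (1), some competing projection $P^*$ has $\operatorname{tr}(P^*M)=0$. Consequently,
$$
\operatorname{tr}(PM)\le2\sqrt n\,\|\tilde M-M\|.
$$
Let $J$ be the orthogonal projection onto the zero-sum vectors on $W$. Since $JMJ\succeq0$ and $JP=P$,
$$
\|JMP\|^2\le\|M\|\operatorname{tr}(PM)\le4\sigma^2n^{17/20}.
$$
It follows that $\|J\tilde MP\|^2\le5\sigma^2n^{17/20}$.

For $j\in S$, let $b_j=(\tilde M_{ji})_{i\in T}$. Row $j$ of $J\tilde MP$ is the transpose of $Pb_j$ minus a vector independent of $j$. By Markov's inequality there is $S'\subseteq S$ with $|S'|\ge k/2$ and
$$
\|P(b_j-b_{j'})\|\le n^{-1/20}\,w\sqrt{\ell_0/n}\qquad(j,j'\in S'). \tag{4}
$$

*Step 3: passing to independent entries.* Fix $W,S',\tilde g,\tilde\lambda,a_0$, for which there are at most $4^n\exp(o(n))$ choices. Event (4) now depends only on the values of $\tilde g$ assigned to the pairs.

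Give the pairs independent uniform positions in $\{1,\dots,m\}$, allowing repetitions. The numbers of pairs receiving each value of $\tilde g$ form a multinomial vector. Its mean is an integer vector and hence a mode, so the mean has probability at least $(m+1)^{-q_0}$. Conditioned on this outcome, the assigned values have the same law as under a random order. We may therefore bound the probability of (4) in the independent model, at the cost of a factor $\exp(o(n))$.

Condition on the positions inside $T$ and on one row $b_{j'}$ with $j'\in S'$. Then $P$ is fixed, and the other rows $b_j$ are independent.

*Step 4: one row.* Write $b_j=(\tilde g(\xi_i))_{i\in T}$, where the $\xi_i$ are independent uniform positions. Put
$$
A=\{i\in T:\ell(\xi_i)\le\ell_0\},\qquad \nu=2\ell_0n/m\ge\ell_0/n\ge t/n.
$$
Each index belongs to $A$ with probability $\nu/n$. Also $0\le P_{ii}\le1$ and $\sum_iP_{ii}=k$. Below, $c_1,c_2,c_3$ are positive constants depending only on $\kappa$. By Chernoff's inequality, with probability at least $1-2\exp(-c_1\nu)$,
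$$
|A|\le2\nu,\qquad\sum_{i\in A}P_{ii}\ge\kappa\nu/8.
$$
In that case $P_A$ has at least $\kappa\nu/16$ eigenvalues of size at least $\kappa/32$.

Condition further on all $\ell(\xi_i)$, and on $\xi_i$ for $i\notin A$. For $i\in A$, the entry $\tilde g(\xi_i)$ takes two equally likely values. They differ by at least $w$, since $\tilde g$ is monotone and $\tilde g(h)=0$. Thus
$$
P(b_j-b_{j'})=\Lambda\zeta-y_0,
$$
where $y_0$ is fixed and $\zeta$ is a vector of independent signs. The matrix $\Lambda$ consists of the columns of $P$ indexed by $A$, each multiplied by a number at least $w/2$.

Hence $\Lambda$ has at least $\kappa\nu/16$ singular values of size at least $w\sqrt{\kappa/128}$. Let $Q$ project onto the corresponding right singular vectors. For a suitable fixed $y$,
$$
\|\Lambda\zeta-y_0\|\ge w\sqrt{\kappa/128}\,\|Q\zeta-y\|.
$$
By (2), this is at least $c_2w\sqrt\nu$, except with probability $2\exp(-c_0\kappa\nu/16)$. Such a value contradicts (4).

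Each remaining row therefore satisfies (4) with probability at most $4\exp(-c_3t/n)$. For large $C$, the total probability is at most
$$
4^n\exp(o(n))\big(4\exp(-c_3t/n)\big)^{k/2-1}\le\exp(-ct).\qquad\square
$$

### 3.2 Transferring the Rank Constraint to the Graph

Let $n\le t\le n\log^2n$. Call $D\in F(\pi,r)$ *$t$-flat* if $d_t>0$ and $D/d_t$ satisfies (3). Taking $a=t$ in (3) gives $d_h\ge d_t/2$, so we may rescale a $t$-flat matrix to have $d_h=1$. We then write
$$
ee^T-D=I+B+E,
$$
where $B$ is supported on the edges of $G_t$ and $E$ on the other off-diagonal entries. By (3),
$$
\max|E_{ij}|\le2n^{-1/10},\qquad\|E\|^2\le n^{5/6}. \tag{5}
$$

Let $V$ be the set of vertices of degree at most $\log^3n$ in $G_t$, so that $|V|\ge n-4n/\log n$. Put $\theta_n=n^{-1/24}$.

**Lemma 3.2.** Let $D$ be $t$-flat and let $X\subseteq V$.

1. If $|X|\le\log n$, then $B_X\succeq-(1+\theta_n)I$. In particular, $|B_{ij}|\le1+\theta_n$ for all $i,j\in V$.
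2. At least $|X|-r-2n^{11/12}$ eigenvalues of $B_X$ lie within $\theta_n$ of $-1$. At most $2n^{11/12}$ lie below $-1-\theta_n$.

*Proof.* For part 1, choose greedily an independent set $O\subseteq V\setminus X$ of size $\lceil\sqrt n\rceil$ with no neighbor in $X$. Given a unit vector $v$ supported on $X$, put $z=v-(e^Tv)\mathbf 1_O/|O|$. Then $e^Tz=0$ and $\sum|z_i|\le2\sqrt{|X|}$. By (1) and (5),
$$
0\le z^T(I+B+E)z\le1+v^TBv+|X|n^{-1/2}+8|X|n^{-1/10}\le1+v^TBv+\theta_n.
$$

For part 2, (1) shows that $B_X+E_X$ has eigenvalue $-1$ with multiplicity at least $|X|-r-2$, and at most one smaller eigenvalue. By the Hoffman–Wielandt inequality, the squared differences between the ordered eigenvalues of $B_X$ and $B_X+E_X$ sum to at most $\|E\|^2$. So at most $n^{5/6}/\theta_n^2=n^{11/12}$ of these differences exceed $\theta_n$. $\square$

## 4 Conclusions

We have counted the orders for which EDMOC has a nontrivial solution, from dimension one up to any fixed fraction of $n$ less than one. Clustered simplices give the correct exponential rate throughout this range. For $r\le(2/9-\epsilon)n$, a single cluster with one separate point accounts for almost all such orders.

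The results are asymptotic, and they do not give the rate when $n-r=o(n)$. It would also be interesting to find the finer behavior near $r=2n/9$ and just below $r=n/2$, and to count the orders having a solution with pairwise distinct points.

## Appendix A. Proof of Theorem 2.4

**Roadmap.** A flat solution of low dimension forces many triangles in $G_t$. We show that about $\Phi(\alpha)n$ edges can be erased and then recovered by closing triangles. Each such edge costs a factor $n^{-1+o(1)}$ in probability.

The next lemma extends the trace argument behind Rosenfeld's theorem on almost orthogonal vectors [13], which corresponds to $j=1$. Polyanskii [12] used that argument for distance matrices.

**Lemma A.1.** Fix $j\ge1$. Let $D$ be $t$-flat and let $X\subseteq V$. Suppose that, in $G_t[X]$, the neighborhood of every vertex induces a graph whose components have at most $j$ vertices. Then $|X|\le(j+1)r+o(n)$, uniformly in $\pi$, $D$ and $X$.

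*Proof.* Let $N(v)$ be the neighborhood of $v$ in $X$, and let $b_v=(B_{vi})_{i\in N(v)}$. By Lemma 3.2, the absolute row sums of $B_{N(v)}$ are at most $(j-1)(1+\theta_n)$. Since $\operatorname{tr}B_X^2\le2n\log^3n$,
$$
\operatorname{tr}B_X^3=\sum_{v\in X}b_v^TB_{N(v)}b_v\le(j-1)\operatorname{tr}B_X^2+o(n).
$$
Consider the polynomial
$$
\phi(x)=(x-j)^2(x+j+1)=x^3-(j-1)x^2-j(j+2)x+j^2(j+1).
$$
As $\operatorname{tr}B_X=0$, we obtain
$$
\operatorname{tr}\phi(B_X)\le j^2(j+1)|X|+o(n).
$$

On the other hand, $\phi\ge0$ on $[-2,\infty)$ and $\phi(-1)=j(j+1)^2$. Every eigenvalue of $B_X$ has modulus at most $2\log^3n$. Lemma 3.2 therefore gives
$$
\operatorname{tr}\phi(B_X)\ge j(j+1)^2(|X|-r)-o(n).
$$
Comparing the two bounds proves the lemma. $\square$

*Proof of Theorem 2.4.* Proposition 2.2 gives the lower bound. The upper bound is immediate when $\Phi(\alpha)=0$, so assume $\Phi(\alpha)>0$.

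Take $t=\lfloor n\log^2n\rfloor$, and apply Lemma 2.3 and Proposition 3.1 with $\kappa=1/2$. This gives
$$
p_s(n,r)\le n^{-sn+o(n)}+\exp(-ct)+\Pr(\text{a $t$-flat solution exists}). \tag{6}
$$
Fix a real number $u_0$ with $0<u_0<\Phi(\alpha)$, and put $u=\lceil u_0n\rceil$. It suffices to bound the last term by $n^{-u+o(n)}$.

Suppose a $t$-flat solution exists. Delete the vertices of $G_t[V]$ one at a time. At each step, choose a vertex $v$ and a component $C_v$ of its current neighborhood so that $|C_v|$ is as large as possible. Mark all but one of the edges from $v$ to $C_v$, and delete $v$. Stop when no edges remain.

By Lemma A.1, each step marks at least $j$ edges as long as more than $(j+1)r+o(n)$ vertices remain. For every fixed $j_0$, the number of marked edges is thus at least
$$
\sum_{j=1}^{j_0}\big(n-(j+1)r\big)_+-o(n).
$$
For large $j_0$ this is at least $u$. Erase exactly $u$ marked edges from $G_t$, and call the result $G'$.

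We recover $G_t$ from $G'$ and $V$ as follows. Take the lexicographically first pair in $V$ that has not been queried, is not a current edge, and has a common neighbor in $V$ in the current graph. Ask whether it is an edge of $G_t$, and add it if so. Repeat until no such pair remains.

This restores every erased edge, by induction in the reverse order of deletion. Indeed, once the edges inside $C_v$ are present, the unmarked edge from $v$ to $C_v$ and the connectedness of $C_v$ yield all other edges from $v$ to $C_v$.

The procedure asks at most $n\log^6n$ questions, and exactly $u$ answers are positive. The probability of a $t$-flat solution is therefore at most
$$
2^n\binom{\lceil n\log^6n\rceil}{u}\frac{\binom m{2t-u}}{\binom m{2t}}
\le n^{o(n)}\Big(\frac{2t}{m-2t}\Big)^u=n^{-u+o(n)}.
$$
Substitute this into (6) and let $u_0$ increase to $\Phi(\alpha)$. $\square$

## Appendix B. Proof of Theorem 2.5

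**Roadmap.** At speed $n$ we may take $t=O(n)$ and discard short cycles. The eigenvalues near $-1$ then come from small disjoint trees, one eigenvalue for each tree. No further edge of substantial weight can touch such a tree. Each tree thus blocks at least two vertices, just as an edge of a matching does.

For a finite tree $T$ with nonnegative edge weights, let $\rho(T)$ be the spectral radius of its weighted adjacency matrix. If the weights are given arbitrary signs, the least eigenvalue is $-\rho(T)$, because on a tree all signs can be changed by a diagonal sign matrix.

For an integer $K\ge2$, a *$K$-tree* is a tree with at most $K$ vertices and weights in $[1/K,2]$. By the Perron–Frobenius theorem and compactness, there is $\eta_K\in(0,1/2)$ such that attaching a pendant edge of weight in $[1/K,2]$ to any $K$-tree increases $\rho$ by more than $2\eta_K$. Call a $K$-tree *critical* if $\rho\ge1-\eta_K$. A critical tree has at least two vertices.

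We use two standard facts about local weak convergence [1]. Finite graphs of bounded degree, with edge marks in a compact interval and uniformly chosen roots, have locally convergent subsequences. Every limit satisfies the mass transport principle: under a nonnegative isomorphism-invariant rule, the expected mass sent by the root equals the expected mass it receives. Related results on spectral atoms and on the top of the spectrum of such limits appear in [15, 7].

**Lemma B.1.** For every $\Delta$ and $\epsilon>0$ there are $K_0$ and $\theta>0$ with the following property. Let $B$ be a symmetric $N\times N$ matrix with entries in $[-2,2]$, supported on the edges of a graph $G$ of maximum degree at most $\Delta$. Give edge $ij$ the weight $|B_{ij}|$. Suppose that

- $G$ has no cycle of length at most $1/\theta$;
- every subtree with at most $1/\theta$ vertices has $\rho\le1+\theta$;
- at least $k$ eigenvalues of $B$ lie within $\theta$ of $-1$.

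Then, for some $K\le K_0$, the graph $G$ contains at least $k-\epsilon N$ vertex-disjoint critical $K$-trees.

*Proof.* Otherwise, take counterexamples $G^{(j)}$ with $K_0=j$ and $\theta=1/j$. Pass to a subsequence along which $k/N\to\gamma$ and the graphs, marked by the entries of $B$, converge locally. The limit is a random tree with root $o$.

The empirical spectral measures have uniformly bounded support, and their moments are averages of continuous local functions. They therefore converge to the expected spectral measure at $o$. This measure gives mass at least $\gamma$ to $-1$.

Let $\mathcal C$ be the component of $o$ after edges of weight zero are removed. On $\ell^2(\mathcal C)$, a diagonal sign change turns the limit operator into $-A$, where $A$ has nonnegative entries. Every finite subtree has $\rho\le1$, so $A$ has operator norm at most one.

Suppose $Av=v$ for a nonzero $v\in\ell^2(\mathcal C)$. Then $\langle|v|,A|v|\rangle\ge\|v\|^2$, which forces $A|v|=|v|$. By connectedness, $v$ vanishes nowhere. The eigenspace is therefore one-dimensional, and we take $v$ to be its positive unit vector.

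The maximum of $v$ is attained on a finite nonempty set. If $\mathcal C$ is infinite, let each of its vertices send unit mass, divided equally, to that set. Every vertex sends at most one unit and receives either zero or infinite mass. By mass transport, this case has probability zero.

If $\mathcal C$ is finite, let each $x\in\mathcal C$ send $v(x)^2/|\mathcal C|$ to every vertex of $\mathcal C$. The spectral mass of $-1$ at the root is $v(o)^2$, so mass transport gives
$$
\mathbb E\Big[|\mathcal C|^{-1}\,\mathbf 1\{\mathcal C\text{ is finite and }\rho(\mathcal C)=1\}\Big]\ge\gamma.
$$
Choose $K$ so large that the expectation still exceeds $\gamma-\epsilon/2$ when we also require $|\mathcal C|\le K$ and all weights in $\mathcal C$ to exceed $1/K$.

Take any rooted marked graph sufficiently close to one in this event, and keep only its edges of weight greater than $1/K$. The component of its root is then a critical $K$-tree with $|\mathcal C|$ vertices. By local convergence, the number of such components in $G^{(j)}$, divided by $N$, has lower limit at least $\gamma-\epsilon/2$. This is a contradiction for large $j$. $\square$

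*Proof of Theorem 2.5.* Proposition 2.2 gives the lower bound. For the upper bound, note that $\Psi(\alpha)\le2$. We may therefore discard events of probability $O(\exp(-3n))$.

Apply Proposition 3.1 with $\kappa=(1-\alpha)/2$ and $t=\lceil C_1n\rceil$, where $C_1$ is a sufficiently large constant. Together with Lemma 2.3, it reduces the problem to orders with a $t$-flat solution.

*Step 1: finding the trees.* Fix $0<\epsilon<(1-\alpha)/4$, and choose a constant $\Delta$ with $4t/\Delta\le\epsilon n/2$. Take $K_0$ and $\theta$ from Lemma B.1. Decreasing $\theta$ if necessary, assume that $1/\theta\ge K_0+1$ and that $\theta\le\eta_K$ for all $K\le K_0$.

Any $b$ given pairs all belong to $G_t$ with probability at most $(2t/m)^b$. Hence the probability of $z$ vertex-disjoint cycles of length at most $1/\theta$ is at most $\mu^z/z!$, where
$$\mu=\sum_{3\le j\le1/\theta}(2tn/m)^j=O(1).$$
For $z=\lceil n/\sqrt{\log n}\rceil$ this probability can be discarded. (See [5] for sharper estimates of this kind for triangles.)

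Remove the vertices of a maximal disjoint family of these cycles, and all vertices of degree greater than $\Delta$. This leaves a set $W\subseteq V$ with $|W|\ge(1-\epsilon)n$.

Normalize the solution by $d_h=1$. Clip $1-d_a$ to $[-2,1]$ and round it toward zero to a multiple $\hat g(a)$ of $n^{-1/2}$. By monotonicity, there are only $\exp(o(n))$ possible functions $\hat g$. Give the edge $\pi_a$ of $G_t$ the weight $|\hat g(a)|$.

The rounding changes $B_W$ by at most $\Delta n^{-1/2}$ in operator norm. By Lemma 3.2, the rounded matrix satisfies the hypotheses of Lemma B.1 with $k=|W|-r-o(n)$. For some $K\le K_0$, the following therefore hold.

- **(a)** The graph $G_t[W]$ contains $k'=\lceil(1-\alpha-3\epsilon)n\rceil$ vertex-disjoint critical $K$-trees.
- **(b)** An edge of $G_t[W]$ of weight at least $1/K$ that meets a critical $K$-tree in $W$ belongs to that tree.

To see (b), note that any other such edge would either close a cycle of length at most $K$, or create a tree on at most $K+1$ vertices with $\rho>1+\eta_K\ge1+\theta$.

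*Step 2: exposing the edges.* Fix $W$, $\hat g$ and $K$. There are at most $\exp(\epsilon n\log(3/\epsilon)+o(n))$ choices. Reveal, one at a time, the pairs $\pi_a$ with $\ell(a)\le t$ and $|\hat g(a)|\ge1/K$.

Keep track of the maximum number of vertex-disjoint critical $K$-trees in $W$ formed by the revealed edges. It increases by at most one per step. If (a) holds, it passes through each of the values $0,1,\dots,k'$.

Consider the step immediately after it first equals $i<k'$. At least $2i$ vertices already lie in critical trees. By (b), the next pair must avoid these vertices or have an endpoint outside $W$. Given the past, this has probability at most
$$
\frac{\binom{n-2i}2+\epsilon n^2}{m-2t}\le(1-2i/n)^2+3\epsilon.
$$
These steps are distinct, and each is identified by the preceding history, so the bounds multiply. Summing over $W$, $\hat g$ and $K$ gives
$$
\limsup_{n\to\infty}\frac{\log p(n,r)}n\le
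\max\Big\{-3,\ \epsilon\log\frac3\epsilon+\int_0^{1-\alpha-3\epsilon}\log\big((1-2x)^2+3\epsilon\big)\,dx\Big\}.
$$
As $\epsilon\to0$, the right side tends to $-\Psi(\alpha)$ by dominated convergence. $\square$
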